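\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\dv}{\mathrm{div}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\exc}{\mathrm{exc}}
\newcommand{\Route}{\textsf{Route}}
\newcommand{\mpar}[1]{\par\medskip\noindent\textbf{#1.}\quad}

\title{An Optimal Approximation for Exactly Fair Max-Min Diversification\\ on the Line with Any Number of Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fair max-min diversification (FairDiv) asks for $k$ out of $n$ points, a prescribed number from each of $m$ groups, whose minimum pairwise distance is as large as possible. The greedy ratio $\frac12$ for the unconstrained problem has so far been matched only by relaxing the quotas or by restricting the number of groups.

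We show that on the line neither concession is needed. We give a deterministic $\frac12$-approximation that meets every quota exactly, for any number of groups, in $n^{O(\log k)}$ time. Any better ratio is NP-hard on the line. The algorithm also handles monotone chains in $\mathbb{R}^d$, and lower and upper quotas. It rounds the standard ball LP, whose integrality gap is exactly $2$ on the line and $4$ in general metrics. At its core is a quasi-polynomial algorithm for the fractional form of the topological Hall theorem in unit interval graphs. It contracts an alternating tree in a way that doubles the surplus of a fractional solution, and it undoes the contraction with a parity argument.
\end{abstract}

\section{Introduction}

A summary of a dataset should avoid near-duplicates, and it should represent every group in the data. Fair max-min diversification captures both requirements. Kurkure et al.~\cite{KSW} solve it in $\mathbb{R}^d$ in near-linear time with ratio $\frac{1}{2(1+\varepsilon)}$, but their output meets the quotas only approximately and in expectation. They ask whether a constant ratio is possible with exact quotas. Recent work obtains ratios $\frac16$ and $\frac14$ in time at least exponential in the number of groups~\cite{MNS,MTW,Ans}. This leaves open whether exact fairness for many groups has to cost any diversity beyond the factor $\frac12$. We answer that question in dimension one.

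\begin{example}
An editor builds a timeline from an archive of posts. The timeline must contain one post on each of several hundred topics, and no two posts should be close in time. A guarantee in expectation may drop many topics. A running time exponential in the number of topics is out of reach.
\end{example}

\mpar{Problem Definition}
Let $P$ be a set of $n$ points in a metric space, partitioned into groups $P_1,\dots,P_m$. For $S\subseteq P$, let $\dv(S)$ be the minimum distance between two points of $S$.

\begin{definition}[FairDiv]
Given quotas $k_j\le |P_j|$ with sum $k\ge2$, find a set $S^*$ that has $k_j$ points of $P_j$ for every $j$ and maximizes $\dv(S^*)$.
\end{definition}

We write $\gamma^*=\dv(S^*)$. A $\frac1\beta$-approximation meets all quotas and has diversity at least $\gamma^*/\beta$.

\begin{definition}[Line-like input]
The set $P$ is \emph{line-like} if it is given with a linear order such that $\dist(p,r)\ge\max\{\dist(p,q),\dist(q,r)\}$ whenever $p<q<r$.
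\end{definition}

Such metrics are also called Robinsonian. Examples are subsets of $\mathbb{R}$, ultrametrics, and sequences in $\mathbb{R}^d$ that are monotone in every coordinate, such as planar skylines.

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textbf{Method}&\textbf{Input}&\textbf{Time}&\textbf{Approximation}&\textbf{Fairness}\\\hline
\cite{AMMM}&metric&$n^{O(1)}$&$1/2$&in expectation\\
\cite{KSW}&$\mathbb{R}^d$&$O(nk\log^3 n)$&$1/(2+2\varepsilon)$&approximate, in expectation\\
\cite{AMMM}&metric&$n^{O(1)}$&$1/(m+1)$&exact\\
\cite{MNS}&metric&$2^{O(m2^m)}n^{O(1)}$&$1/6$&exact\\
\cite{Ans}&metric&$n^{f(m)}$&$1/4$&exact\\
\cite{MTW}&metric&$2^{O(k)}n^{O(1)}$&$1/4$&exact\\
\cite{AMMM}&line&exponential in $m$&$1$&exact\\\hline
\textbf{NEW}&line-like&$n^{O(\log k)}$&$1/2$&exact\\\hline
\end{tabular}
\caption{Algorithms for FairDiv with $m$ groups.}\label{tab}
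\end{table}

\subsection{Contributions}
Table~\ref{tab} compares our result with earlier ones.

In Section~\ref{sec:alg} we give a deterministic $\frac12$-approximation with exact quotas for line-like inputs. It runs in $n^{O(\log k)}$ time for every $m$ (Theorem~\ref{thm:main}). If a total of $\delta k$ points may be missing, the time drops to $n^{O(\log(2/\delta))}$.

The algorithm solves a more general search problem. The vertices of a unit interval graph are divided into classes. Suppose there are weights under which every class weighs at least $1$ and every closed neighborhood weighs at most $1$. Then some independent set meets every class. This follows from a topological theorem of Aharoni, Berger and Ziv~\cite{ABZ}, whose proof gives no efficient algorithm. We find such a set in quasi-polynomial time (Theorem~\ref{thm:graph}).

In Section~\ref{sec:lb} we check that the ratio $\frac12$ is optimal on the line, and that the integrality gap of the ball LP there is exactly $2$.

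In Section~\ref{sec:ext} we extend the algorithm to lower and upper quotas and to networks with few junctions.

The result has two limitations. The running time is not polynomial, and arbitrary point sets in dimension two or more are not covered.

\section{Preliminaries}\label{sec:pre}

\mpar{Known techniques for FairDiv}
For $\gamma>0$, the \emph{ball LP} of Addanki et al.~\cite{AMMM} asks for $x\ge0$ with
\[
x(P_j)\ge k_j\quad\text{for all } j,\qquad
x(\{q:\dist(p,q)<\gamma/2\})\le1\quad\text{for all } p\in P .
\]
Here $x(U)=\sum_{u\in U}x(u)$. An open ball of radius $\gamma^*/2$ holds at most one point of $S^*$, so the indicator of $S^*$ is feasible for $\gamma=\gamma^*$. In a general metric, feasibility only implies an exactly fair set of diversity $\gamma/4$, and this is tight~\cite{MTW}.

\mpar{Ordered graphs}
We write $u\sim v$ for adjacency and $N[v]$ for the closed neighborhood. A graph is \emph{ordered} if its vertices are linearly ordered so that
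\begin{equation}\label{eq:U}
u<v<w\ \text{ and }\ u\sim w\quad\Longrightarrow\quad u\sim v\ \text{ and }\ v\sim w .
\end{equation}
These are the unit interval graphs. We use two consequences throughout. First, $N[v]$ is an interval of the order. Second, the neighbors of $v$ on one side form a clique, so an independent set contains at most one neighbor of $v$ on each side.

\mpar{States and routes}
An \emph{instance} is a graph $G$ whose vertex set $V$ is partitioned into classes $V_0,V_1,\dots,V_t$. We call $V_0$ the \emph{root class}.
\begin{itemize}
\item A \emph{state} is an independent set that consists of one vertex from each of $V_1,\dots,V_t$.
\item A state is \emph{open} if some vertex of $V_0$ has no neighbor in it. An open state together with such a vertex is a \emph{solution}.
\item A vertex set is \emph{thin} if it induces a graph of maximum degree at most $1$.
\item A \emph{route} is a sequence of states in which the union of any two consecutive states is thin.
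\end{itemize}
If a thin set contains a state $S$ and a solution, then one step leads from $S$ to an open state.

A \emph{weighting} is a vector $x\ge0$ on $V$ with $x(V_i)\le1$ for all $i\ge1$. Its \emph{excess} and \emph{surplus} are
\[
\exc(x)=\max_{A\text{ independent}}\ \sum_{v\in A}\bigl(x(N[v])-1\bigr)\ \ge 0,
\qquad
\sigma(x)=x(V)-t-\exc(x).
\]
Weightings appear only in the analysis.

\begin{lemma}\label{lem:base}
If some weighting has $\sigma(x)>t$, then every state is open.
\end{lemma}
\begin{proof}
If $S$ is not open, then $x(V)-t\le x(V_0)\le\sum_{s\in S}x(N[s])\le t+\exc(x)$.
\end{proof}

\mpar{Frames}
For $I\subseteq\{0,\dots,t\}$, let $V_I=\bigcup_{i\in I}V_i$. A \emph{frame} $(I,M,Y)$ consists of a set $I\ni0$, a matching $M$ of $|I|-1$ edges inside $V_I$, and a set $Y$ with one vertex from each class outside $I$. The vertices of $Y$ are called \emph{tokens}. We require two properties.
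\begin{itemize}
\item The set $\Phi=V(M)\cup Y$ induces no edges other than those of $M$.
\item If each vertex is replaced by its class, then $M$ becomes a spanning tree on $I$.
\end{itemize}
Orient the tree away from $i\in I$. The heads of the edges are then one vertex from each class of $I\setminus\{i\}$. For $i=0$, the heads and the tokens form the only state inside $\Phi$. We call it the \emph{state of the frame}.

\begin{lemma}\label{lem:moves}
Let $S$ be the state of a frame, and let $f\in V_I\setminus\Phi$.
\begin{enumerate}
\item[(a)] \emph{(Finish)} If $f$ has no neighbor in $\Phi$, one step leads from $S$ to an open state.
\item[(b)] \emph{(Grow)} If the only neighbor of $f$ in $\Phi$ is a token $s$, then moving the class of $s$ into $I$ and adding $fs$ to $M$ gives a frame with state $S$.
\item[(c)] \emph{(Pivot)} Suppose the only neighbor of $f$ in $\Phi$ is $v$, where $uv\in M$. Then at most two steps lead from $S$ either to an open state or to the state of a frame in which $fv$ replaces $uv$.
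\end{enumerate}
\end{lemma}
\begin{proof}
For (a), orient the tree away from the class of $f$. This gives a solution inside the thin set $\Phi+f$. Part (b) adds a leaf to the tree.

For (c), deleting $uv$ splits the tree into $T_u$ and $T_v$. The set $\Psi=\Phi-v+f$ is thin, and $u$ and $f$ are isolated in it.

Suppose the class of $f$ lies in $T_u$. Then the replacement is a frame. If $v\in S$, its state is $S$. Otherwise both states lie in $\Psi$.

Suppose the class of $f$ lies in $T_v$. Orient $T_u$ away from the class of $u$, and $T_v$ away from the class of $f$. The heads, the tokens, $u$ and $f$ form a solution inside $\Psi$. If $v\notin S$, then $S\subseteq\Psi$ and we are done. If $v\in S$, then the root lies in $T_u$. Let $S'$ agree with the solution on the classes of $T_v$ and with $S$ elsewhere. Then $S\cup S'$ lies in the thin set $\Phi-u+f$, and $S'\subseteq\Psi$.
\end{proof}

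\section{Quasi-polynomial algorithm for FairDiv}\label{sec:alg}

We design a procedure \Route{} that takes an ordered instance of positive surplus and a state, and returns a route to an open state. Repeated calls then solve FairDiv.

\mpar{High-level idea}
We enlarge a frame until every useful vertex is blocked from both sides. Some blocking token must then move. This is a task of the same kind, with the classes of the blocking tokens as the new root class.

The recursive call must not destroy the tree, and forbidding all neighbors of the tree would discard too much weight. We therefore let some tree edges flip between two positions, and we pass on only the conflicts that flipping cannot avoid. The resulting instance is again ordered, and its surplus is at least twice as large. By Lemma~\ref{lem:base} the recursion has logarithmic depth.

It remains to replay the route of the recursive call. A cyclic exchange can flip many edges at once and break the tree. A parity argument shows that in this case we either finish or obtain a larger tree.

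\medskip
Every change of the frame below extends the route being built. If an open state is reached, the procedure returns at once. The lemmas describe what happens otherwise.

\subsection{Windows and the contracted graph}

Each edge of $M$ is stored as a \emph{window}. Window $j$ has a \emph{center} $c_j$ and a \emph{left option} $\ell_j<c_j$. A \emph{flexible} window also has a \emph{right option} $r_j>c_j$. The other windows are \emph{rigid}. Centers and options lie in $V_I$, and every option is adjacent to its center. The edge of $M$ joins $c_j$ to one of its options, called the \emph{leaf}. We maintain two invariants.
\begin{enumerate}
\item[(W1)] No option lies in $N[c_i]$ for the center $c_i$ of another window.
\item[(W2)] In a flexible window, $\ell_j\not\sim r_j$, and every vertex of $V_I$ strictly between $\ell_j$ and $r_j$ is adjacent to both.
\end{enumerate}
To \emph{reset} the windows, make them all rigid, with the right endpoint of each edge as its center. The invariants then hold. We reset whenever $I$ grows.

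Number the windows from left to right. The right neighbors of $\ell_j$ form a clique that contains $c_j$, and so do the left neighbors of $r_j$. Hence:
\begin{equation}\label{eq:F}
\text{all right neighbors of $\ell_j$ and all left neighbors of $r_j$ lie in $N[c_j]$.}
\end{equation}
By (W1) and \eqref{eq:F}, the only possible edges between different windows are $r_j\ell_{j+1}$.

A vertex is \emph{exposed} if it lies in $N[c_j]$ for no flexible window $j$. An exposed vertex $p$ \emph{pushes} window $j'$ \emph{rightwards} if there are flexible windows $j,\dots,j'$ with $p\sim\ell_j$ and $r_i\sim\ell_{i+1}$ for $j\le i<j'$. Pushing \emph{leftwards} is symmetric.

The \emph{contracted graph} $H$ has the exposed vertices as its vertex set. Two vertices $p<q$ are adjacent in $H$, written $p\approx q$, if $p\sim q$ or if $p$ pushes rightwards some window $j'$ with $r_{j'}\sim q$. The \emph{link} of $p$ and $q$ is the edge $pq$ in the first case. In the second case it is the path
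\[
p,\ \ell_j,\ c_j,\ r_j,\ \dots,\ \ell_{j'},\ c_{j'},\ r_{j'},\ q .
\]
The link is increasing, and its vertices two apart are non-adjacent. By \eqref{eq:U} it is an induced path of $G$. If one vertex pushes a window rightwards and another pushes it leftwards, the two vertices are adjacent in $H$.

Let $R$ be the set of options of the rigid windows, and let $K=Y\cup R$. All vertices of $K$ are exposed.

\begin{example}
Let $G$ be the path $1,2,\dots,8$, with flexible windows $(2,3,4)$ and $(5,6,7)$. A token at $1$ forces the leaves $4$ and $7$, which rules out $8$. Accordingly, $H$ is the single edge $1\approx8$.
\end{example}

\begin{lemma}\label{lem:H}
The graph $H$ is ordered, and $K$ is independent in $H$.
\end{lemma}
\begin{proof}
Let $p<u<q$ be exposed, with $p\approx q$. Since $u$ is exposed, it lies in no interval $[\ell_i,r_i]$. So it lies between two consecutive vertices of the link, neither of which is a center, and it is adjacent to both. This gives $p\approx u\approx q$.

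If a vertex of $K$ pushes a window rightwards, then the leaf of that window is $r_j$, because $\Phi$ induces only $M$. So $r_j$ has no neighbor in $K$.
\end{proof}

\begin{lemma}[Clearing]\label{lem:clear}
Let $z\notin\Phi$ be exposed. Suppose that on its right $z$ has no $H$-neighbor in $K$ and no adjacent center. By pivots we can make $r_j$ the leaf of every window that $z$ pushes rightwards. Afterwards $z$ has no right neighbor in $\Phi$. The same holds with left and right exchanged.
\end{lemma}
\begin{proof}
Process these windows from right to left. Suppose the leaf of window $j$ is $\ell_j$. The vertex $r_j$ is not adjacent to $\ell_j$ or to another center. It has no neighbor in $K$, since that would be a right $H$-neighbor of $z$. If $r_j\sim\ell_{j+1}$ and window $j+1$ is flexible, then that window has already been processed. So $c_j$ is the only neighbor of $r_j$ in $\Phi$, and Lemma~\ref{lem:moves}(c) applies.

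By \eqref{eq:F}, the only flexible leaf that can be a right neighbor of $z$ is a left option. Its window is pushed by $z$, so it has been flipped.
\end{proof}

\subsection{The algorithm}

There are two kinds of \emph{candidates}, and both are exposed.
\begin{itemize}
\item A candidate of the \emph{first kind} is a vertex of $V_I$ that lies in no $N[c_j]$. Its \emph{blockers} are its $H$-neighbors in $K$. It is \emph{stuck} if it has two blockers.
\item For a rigid window $j$, consider the first vertex of $V_I$ to the right of $\ell_j$ that is not adjacent to $\ell_j$. It is a candidate of the \emph{second kind} if it is adjacent to $c_j$ and to no other center. Its blockers are its right $H$-neighbors in $K$. It is stuck if it has a blocker.
\end{itemize}

\mpar{New Algorithm}
The call $\Route(G,S,D)$ has a depth budget $D$. If $S$ is open, it returns $S$. Otherwise, if $D=0$, it fails. Otherwise it starts from the frame $(\{0\},\emptyset,S)$ and repeats the following.
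\begin{enumerate}
\item If some candidate is not stuck, run \textsf{Improve} on it.
\item Otherwise, run \textsf{Contract} to obtain an instance $G'$ and a state $S'$. Call $\Route(G',S',D-1)$, and fail if it fails. Run \textsf{Lift} on the route it returns.
\end{enumerate}
We measure progress by the triple
\[
\Pi=\bigl(\,|I|,\ -\textstyle\sum_j(\text{rank of }c_j\text{ in the order}),\ \text{number of flexible windows}\,\bigr),
\]
compared lexicographically.

\mpar{The \textsf{Improve} procedure}
This procedure uses only the moves of Lemma~\ref{lem:moves}.

\begin{lemma}\label{lem:improve}
Given a candidate $z$ that is not stuck, we can increase $\Pi$ in polynomial time while keeping (W1) and (W2).
\end{lemma}
\begin{proof}
Suppose first that $z$ is of the first kind. Clear each side of $z$ that has no blocker. If there is no blocker at all, we finish. Otherwise let $s$ be the only blocker.

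\emph{Case 1: $s$ is a token.} Assume $z<s$; the other case is symmetric. If $z\sim s$, we grow. Otherwise let $j,\dots,j'$ be the windows of the link. They are pushed leftwards by $s$, so their leaves are left options. The only neighbor of $z$ in $\Phi$ is $\ell_j$. Pivot from $\ell_jc_j$ to $z\ell_j$. Now the only neighbor of $r_j$ in $\Phi$ is the next vertex of the link. If that vertex is $\ell_{j+1}$, pivot from $\ell_{j+1}c_{j+1}$ to $r_j\ell_{j+1}$, and continue in the same way. In the end the only neighbor of $r_{j'}$ is $s$, and we grow.

\emph{Case 2: $s\in R$.} By \eqref{eq:F} and (W1), a link cannot leave a rigid option to the right unless it ends in the neighborhood of that option's center. So $z<s$. The only neighbor of $z$ in $\Phi$ is a left option $\ell_j$, which is either $s$ or the leaf of the first window of the link. Pivot from $\ell_jc_j$ to $z\ell_j$. Make this a rigid window with center $\ell_j$ and option $z$.

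The only option of another window that can be adjacent to the new center is $r_{j-1}$. If it is adjacent, then it is not a leaf, and we delete it, so that window $j-1$ becomes rigid. The invariants hold, and one center has moved left.

\medskip
Now suppose $z$ is of the second kind, for window $j$. Then $z>c_j$. Clear the right side of $z$. The left neighbors of $z$ lie in $N[c_j]$, and $z\not\sim\ell_j$. So $c_j$ is the only neighbor of $z$ in $\Phi$. Pivot from $\ell_jc_j$ to $zc_j$.

Let $\ell$ be the last vertex of $V_I$ before $z$ that is not adjacent to $z$. Then $\ell_j\le\ell<c_j$, so $\ell\sim c_j$. Another center adjacent to $\ell$ would lie in $N[\ell_j]\cup N[c_j]$, which is impossible. A vertex of $V_I$ strictly between $\ell$ and $z$ is adjacent to $z$ by the choice of $\ell$. It is adjacent to $\ell_j$ by the choice of $z$, and hence to $\ell$. So the options $\ell$ and $z$ satisfy (W1) and (W2), and window $j$ becomes flexible.
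\end{proof}

\mpar{The \textsf{Contract} procedure}
Suppose all candidates are stuck. Let $Q$ be the set of tokens that block some candidate. Let $V'$ consist of the vertices of $V\setminus V_I$ that lie neither in $\bigcup_jN[c_j]$ nor in $N_H[Q\cup R]$. Put $G'=H[V']$, which is ordered.

The root class of $G'$ consists of all vertices of $V'$ whose class has its token in $Q$. Each of the other classes outside $I$ is restricted to $V'$. With $\nu=|I|-1$, there are $t'=t-\nu-|Q|$ non-root classes, and $S'=Y\setminus Q$ is a state.

\begin{lemma}[Doubling]\label{lem:double}
If $x$ is a weighting of $G$ and $x'$ is its restriction to $V'$, then $\sigma(x')\ge2\sigma(x)$.
\end{lemma}
\begin{proof}
Let $A$ be an independent set of $G'$ that attains $\exc(x')$. The set $K^*=A\cup Q\cup R$ is independent in $H$. So no window is pushed in both directions by $K^*$. Give each flexible window $j$ a \emph{representative}: $r_j$ if $K^*$ pushes it rightwards, $\ell_j$ if $K^*$ pushes it leftwards, and $c_j$ otherwise. Let $B$ consist of $K^*$ and the representatives, so that $|B|=|A|+|Q|+\nu$.

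The set $B$ is independent in $G$. Indeed, a center has no neighbor in $B$. If $r_j\in B$, then a neighbor in $K^*$ would push window $j$ leftwards. If $r_j\in B$ and $r_j\sim\ell_{j+1}$ with window $j+1$ flexible, then that window is pushed rightwards, so $\ell_{j+1}\notin B$. Left options are symmetric. The construction also gives:
\begin{itemize}
\item[$(*)$] If an exposed vertex has an $H$-neighbor in $K^*$ on one side, then it has a $G$-neighbor in $B$ on that side.
\end{itemize}

Let $C$ be the set of centers, which is independent as well. Put $\mu(v)=|N[v]\cap B|+|N[v]\cap C|$. By the definition of excess,
\begin{equation}\label{eq:up}
\sum_{v\in V}x(v)\mu(v)\le |A|+|Q|+2\nu+2\exc(x).
\end{equation}

We now bound $\mu$ from below. If $v\in V'$, then $\mu(v)\ge|N_{G'}[v]\cap A|$ by $(*)$. If $v\notin V_I\cup V'$, then $\mu(v)\ge1$ by the definition of $V'$ and $(*)$. We claim that $\mu(v)\ge2$ for all $v\in V_I$.

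\emph{Suppose $v$ lies in no $N[c_j]$.} Then $v$ is a stuck candidate. It has a blocker in $Q\cup R$ on each side, and $(*)$ gives the claim.

\emph{Suppose $v\in N[c_j]$ and window $j$ is flexible.} It suffices to find a vertex of $B$ in $N[v]$. This is clear if the representative is $c_j$. By symmetry, assume it is $r_j$. If $v>\ell_j$, then $v\in N[r_j]$, by (W2) when $v<r_j$ and by \eqref{eq:U} otherwise. Now let $v\le\ell_j$. Since the window is pushed rightwards, some $b\in B$ is adjacent to $\ell_j$ and lies to the left of $N[c_j]$. Then $b<v\le\ell_j$, so $b\sim v$.

\emph{Suppose $v\in N[c_j]$ and window $j$ is rigid.} If $v\in N[\ell_j]$ we are done, because $\ell_j\in B$. Otherwise $v>c_j$. Let $z$ be the first vertex of $V_I$ to the right of $\ell_j$ that is not adjacent to $\ell_j$. Then $c_j<z\le v$ and $z\sim c_j$. Either $z$ is adjacent to another center, which must lie on its right, or $z$ is a stuck candidate and $(*)$ gives it a right neighbor in $B$. In both cases $z$ has a right neighbor $b\in B\cup C$ outside $N[c_j]$. Then $z\le v<b$, so $b\sim v$. This proves the claim.

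Write $X=x(V\setminus V_I)$. Summing the lower bounds gives
\[
\sum_{v\in V}x(v)\mu(v)\ \ge\ \bigl(|A|+\exc(x')\bigr)+\bigl(X-x(V')\bigr)+2x(V_I).
\]
Combining this with \eqref{eq:up}, we obtain
\[
\sigma(x')=x(V')-t'-\exc(x')\ \ge\ X+2x(V_I)-\nu-t-2\exc(x)\ =\ 2\sigma(x)+(t-\nu-X).
\]
There are $t-\nu$ classes outside $I$, and each weighs at most $1$. So $X\le t-\nu$.
\end{proof}

\mpar{The \textsf{Lift} procedure}
We first treat a single cycle. The graph $\Gamma$ in the next lemma need not be ordered.

\begin{lemma}\label{lem:cycle}
Let $\Gamma$ be the disjoint union of a cycle $v_0v_1\cdots v_{3h-1}$, with $h\ge1$ and indices modulo $3h$, and a matching $E_0$. Let its vertices be partitioned into $h+|E_0|+1$ classes, one of which is the root class. Let $M_0$, $M_1$ and $M_2$ consist of $E_0$ together with all edges $v_{3j}v_{3j+1}$, all edges $v_{3j-1}v_{3j}$, and all edges $v_{3j+1}v_{3j+2}$, respectively.

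Suppose $M_0$ is a spanning tree on the classes. In polynomial time we can find a route in $\Gamma$ that starts at the state of $M_0$ and ends either at an open state, or at the state of a matching $M_1$ or $M_2$ that is a spanning tree.
\end{lemma}
\begin{proof}
Treat the vertices as variables over $\mathbb{F}_2$, and let $\partial$ be the derivation with $\partial v=1$ for every vertex $v$. Put
\[
a_j=v_{3j}+v_{3j+1},\qquad b_j=v_{3j-1}+v_{3j},\qquad e_j=v_{3j+1}+v_{3j+2}.
\]
For $1\le i\le h$, with empty products equal to $1$, define $A_i=a_i\cdots a_{h-1}$, $A'_i=b_i\cdots b_{h-1}$, and
\[
B_i=\sum_{j=i}^{h-1}b_i\cdots b_{j-1}\,v_{3j-1}v_{3j+1}\,A_{j+1},\qquad
W_i=B_i+v_{-1}A'_i,\qquad Z_i=v_{3i-2}A_i+W_i .
\]
Since $\partial(v_{3j-1}v_{3j+1})=a_j+b_j$, the sum $\partial B_i$ telescopes to $A_i+A'_i$. Hence $\partial W_i=A_i$. For $i<h$ we also have $W_i=v_{3i-1}v_{3i+1}A_{i+1}+b_iW_{i+1}$. Expanding gives
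\[
a_0A_1+b_0A'_1+Z_1=\partial(v_0B_1),\qquad
Z_i+e_{i-1}Z_{i+1}=\partial(v_{3i-2}v_{3i}W_{i+1}),\qquad Z_h=e_{h-1}.
\]
Multiply the middle identity by $e_0\cdots e_{i-2}$, sum over $1\le i<h$, and add the first identity. The result is
\begin{equation}\label{eq:id}
\prod_ja_j+\prod_jb_j+\prod_je_j=\partial\Omega,\qquad
\Omega=v_0B_1+\sum_{i=1}^{h-1}e_0\cdots e_{i-2}\,v_{3i-2}v_{3i}\,W_{i+1}.
\end{equation}
Substituting the definitions of $B_i$ and $W_i$ writes $\Omega$ as a sum of $O(h^2)$ products. Each product has $h+1$ factors. Each factor is a vertex or the sum of the two ends of an edge. Vertices in different factors are distinct and non-adjacent.

Multiply \eqref{eq:id} by $\prod_{uv\in E_0}(u+v)$, which $\partial$ annihilates. Call the three products on the left, and the products that make up $\Omega$, \emph{nodes}. The first three nodes correspond to $M_0,M_1,M_2$. The vertex set of every node is thin.

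Join two nodes if the intersection of their vertex sets contains a state. Whether a thin set contains a state, or a solution, is a bipartite matching problem between its components and the classes. So we can compute the nodes reachable from $M_0$ in polynomial time. A path of nodes yields a route, since consecutive shared states lie in one node. It therefore suffices to show that some reachable node contains a solution, or is $M_1$ or $M_2$ and is a spanning tree.

Suppose not. Let $\chi$ be the linear functional that is $1$ on a monomial if its vertices form a state inside a reachable node, and $0$ otherwise. Each node has all of its states counted by $\chi$, or none of them.

The states inside $M_i$ are monomials of its product. Their number is the permanent of the edge--class incidence matrix with the root class deleted. Modulo $2$ this is a determinant, which is $1$ exactly when $M_i$ is a spanning tree. So $\chi$ is $1$ on the left side of the multiplied identity.

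Now let $T$ be a monomial of a node from $\Omega$. If the node is unreachable, then $\chi(\partial T)=0$. If it is reachable, then $T$ is not a solution. So if $T-v$ is a state, then $v$ repeats a non-root class, and exactly two vertices of $T$ can be deleted to leave a state. Again $\chi(\partial T)=0$. So $\chi$ is $0$ on the right side, a contradiction.
\end{proof}

\begin{lemma}\label{lem:lift}
Suppose we are given a route in $G'$ from $S'$ to an open state. With polynomial time per step, we can either enlarge $I$, or keep all centers and options and reach a frame in which some candidate is not stuck.
\end{lemma}
\begin{proof}
We follow the route, keeping the tokens equal to $Q$ together with the current state of $G'$. Consider a step from $Y_1$ to $Y_2$. On the classes where they differ, draw an arc from $i$ to $i'$ if the new vertex of $i$ is $H$-adjacent to the old vertex of $i'$. Since $Y_1\cup Y_2$ is thin in $H$, these arcs form disjoint paths and cycles. We handle them one at a time.

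\emph{Paths.} Process a path from its end. Each new vertex $p\in V'$ then has no $H$-neighbor in $K$. Clear both sides of $p$, and let it replace the token of its class. This is one step of a route.

\emph{Cycles.} Let the cycle have old vertices $q_1,\dots,q_s$ and new vertices $p_1,\dots,p_s$, where $p_a$ and $q_a$ are in the same class and $q_a\approx p_{a+1}$ (indices modulo $s$). The only $H$-neighbor of $p_{a+1}$ in $K$ is $q_a$. Clear the other side of $p_{a+1}$. These operations do not undo each other, because the $p_a$ are independent in $H$.

Let $L_a$ be the link of $q_a$ and $p_{a+1}$, and let $J_a$ be the interval it spans. We claim that each $L_a$ is a component of the subgraph of $G$ induced by $\Phi\cup\bigcup_aL_a$.
\begin{itemize}
\item Since $H$ is ordered and $Y_1\cup Y_2$ is thin in it, the intervals $J_a$ are disjoint. An edge of $G$ between two of them would make their facing ends adjacent, so there is none.
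\item No vertex of $\Phi\setminus L_a$ lies in $J_a$. A token there would be $H$-adjacent to $q_a$. A center or leaf there would make the center of its window adjacent to a vertex of $L_a$. This contradicts (W1), the independence of the centers, or the definition of $V'$.
\item A vertex of $\Phi$ outside $J_a$ is adjacent to neither end of $J_a$, and so to nothing in $J_a$.
\end{itemize}

If no link contains a window, replace all $q_a$ by the $p_a$ in one step. Otherwise traverse $L_1,\dots,L_s$, each from its token to its new vertex. Every window is met in the order: unused option, center, leaf. Name these vertices $v_{3j-1},v_{3j},v_{3j+1}$ for $j=0,\dots,h-1$, in cyclic order. Then either $v_{3j+1}\sim v_{3j+2}$, or these two vertices are the \emph{ends} of an \emph{ear} $p_a,q_a,\dots,p_b,q_b$ with
\[
v_{3j+1}\sim p_a,\quad q_a\sim p_{a+1},\quad\dots,\quad q_{b-1}\sim p_b,\quad q_b\sim v_{3j+2}.
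\]
Replace every ear by an edge between its ends. Let $\Gamma$ consist of the resulting cycle and the remaining edges of $M$, with the classes of $I$. Then $M_0=M$, and Lemma~\ref{lem:cycle} gives a route in $\Gamma$.

To \emph{extend} a state $Z$ of $\Gamma$, add the tokens other than $q_1,\dots,q_s$, and for each ear add either all its $p$'s or all its $q$'s. The $p$'s are allowed if $v_{3j+1}\notin Z$, and the $q$'s are allowed if $v_{3j+2}\notin Z$. At least one choice is allowed, and every extension is a state of $G$. Our current state is an extension of the state of $M_0$. Two extensions of the same $Z$ have a thin union, since an ear on which they differ has no end in $Z$.

If $Z\cup Z'$ is thin in $\Gamma$, choose extensions that agree on every ear with at most one end in $Z\cup Z'$. If both ends of an ear lie in $Z\cup Z'$, they have no other neighbor there. So these two extensions have a thin union in $G$. The route in $\Gamma$ therefore extends to a route in $G$. It ends in one of three ways.
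\begin{itemize}
\item It reaches an open state. A solution of $\Gamma$ extends by the same rule, so we finish.
\item The matching $M_1$ is a spanning tree. Choose the $p$'s in every ear. We obtain a frame with the same centers and options, in which the $p_a$ have replaced the $q_a$. We go on to the next path or cycle.
\item The matching $M_2$ is a spanning tree. Replace each of its edges that stands for an ear by the edges of $G$ displayed above. This subdivides the tree by the classes of $q_1,\dots,q_s$. The result is a frame with a larger set $I$, whose state extends the state of $M_2$. We stop lifting.
\end{itemize}

\emph{The end of the route.} Suppose the whole route has been lifted. Some $p$ in the root class of $G'$ then has no $H$-neighbor in $K$. Its class has a token $q\in Q$. Clear both sides of $p$ and replace $q$ by $p$. The new set $K$ together with $q$ is independent in $H$.

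The token $q$ was a blocker of some candidate $z$, and the candidates have not changed. A blocker of $z$ on the same side as $q$ would be $H$-adjacent to $q$. So $z$ now has no blocker on that side, and it is not stuck.
\end{proof}

\mpar{Correctness and running time}
Let $G$ have $N$ vertices. By Lemmas~\ref{lem:improve} and~\ref{lem:lift}, $\Pi$ never decreases, and it increases at least once in any two consecutive iterations. It takes $O(N^4)$ values. So a call of \Route{} returns a route to an open state within $O(N^4)$ iterations, unless a recursive call fails.

Let $T_D$ bound the running time, and hence the route length, for budget $D$. Then $T_D\le N^{O(1)}(1+T_{D-1})$, so $T_D=N^{O(D+1)}$.

If some weighting satisfies $2^D\sigma(x)>t$, the call does not fail. For $D=0$ this is Lemma~\ref{lem:base}. For $D>0$, Lemma~\ref{lem:double} gives $2^{D-1}\sigma(x')>t\ge t'$ in every recursive call, and induction applies.

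\begin{theorem}\label{thm:graph}
Let $G$ be an ordered graph on $N$ vertices, partitioned into $k$ classes. Suppose some $x\ge0$ gives every class weight at least $1$ and every closed neighborhood weight at most $1$. For any integer $1\le g\le k$, an independent set that misses fewer than $g$ classes can be found deterministically in $N^{O(\log(2k/g))}$ time. In particular, an independent set that meets every class can be found in $N^{O(\log 2k)}$ time.
\end{theorem}
\begin{proof}
Scale $x$ down so that every class weighs exactly $1$. Start from $S=\emptyset$. While $S$ meets only $t\le k-g$ classes, merge the other classes into a root class. Then $\exc(x)=0$ and $\sigma(x)=k-t\ge g$. So \Route{} succeeds with $D=\lfloor\log_2(k/g)\rfloor+1$. Its final state, together with a vertex of the root class, meets $t+1$ classes.
\end{proof}

We can now return to FairDiv.

\begin{theorem}\label{thm:main}
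Let $P$ be a line-like set of $n$ points, with any number of groups and quotas of sum $k$. A deterministic algorithm returns, in $n^{O(\log k)}$ time, a set $S$ with $|S\cap P_j|=k_j$ for all $j$ and $\dv(S)\ge\gamma^*/2$.

More generally, if the ball LP is feasible at a given $\gamma$, the algorithm finds an exactly fair set of diversity at least $\gamma/2$. If fewer than $g$ points may be missing in total, where $1\le g\le k$, the running time is $n^{O(\log(2k/g))}$.
\end{theorem}
\begin{proof}
Fix $\gamma>0$. Create $k_j$ classes for group $j$, each holding a copy of every point of $P_j$. Join two copies if their distance is less than $\gamma/2$; in particular, copies of the same point are adjacent. Since $P$ is line-like, this graph is ordered. It has at most $nk$ vertices.

Given a solution $x$ of the ball LP, give each copy of $p\in P_j$ the weight $x(p)/x(P_j)$. Every class weighs $1$. The copies of $p$ weigh at most $x(p)$ in total, so every closed neighborhood weighs at most $1$. Now Theorem~\ref{thm:graph} applies.

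Run the algorithm for every positive pairwise distance $\gamma$, and keep the result for the largest value that succeeds. If $\gamma^*>0$, the run with $\gamma=\gamma^*$ succeeds. If $\gamma^*=0$, any fair set will do.
\end{proof}

\section{Lower bounds}\label{sec:lb}

The following reduction is of a standard type for distant representatives~\cite{FKP}. We include it to fix the constant.

\begin{theorem}\label{thm:hard}
For $P\subseteq\mathbb{Z}$ and all quotas equal to $1$, it is NP-hard to distinguish $\gamma^*\ge2$ from $\gamma^*\le1$. So no ratio above $\frac12$ is achievable in quasi-polynomial time, unless every problem in NP has a quasi-polynomial algorithm.
\end{theorem}
\begin{proof}
Satisfiability is NP-complete when every variable occurs at most three times~\cite{Tovey}. After removing pure literals and renaming, each variable occurs once negatively and at most twice positively. For variable $i$, place the negative occurrence at $10i$ and the positive occurrences at $10i\pm1$. Let the groups be the clauses. Two points are at distance $1$ if they are complementary literals, and at distance at least $2$ otherwise. Hence $\gamma^*\ge2$ exactly when the formula is satisfiable.
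\end{proof}

\begin{corollary}
On the line, the integrality gap of the ball LP with exact quotas is exactly $2$. In particular, $\gamma^*$ can be estimated within the optimal factor $2$ in polynomial time.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:main}, feasibility at $\gamma$ implies $\gamma^*\ge\gamma/2$. The largest feasible $\gamma$ is at least $\gamma^*$ and is twice a pairwise distance, so it can be computed in polynomial time. For two singleton groups at $0$ and $1$, we have $\gamma^*=1$, while the LP is feasible at $\gamma=2$.
\end{proof}

\section{Extensions}\label{sec:ext}

\subsection{Lower and upper quotas}
In the variant of Wang et al.~\cite{WMLF}, the output must have exactly $k$ points, with between $k_j^-$ and $k_j^+$ of them in $P_j$. We assume that a feasible set exists and that $k_j^+\le|P_j|$.

Create $k_j^+$ classes for group $j$ as before, and call $k_j^+-k_j^-$ of them optional. Append $\sum_jk_j^+-k$ isolated cliques to the order, each with one new vertex from every optional class.

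An optimal set leaves $\sum_jk_j^+-k$ optional classes unused, and we assign these to distinct cliques. For $\gamma=\gamma^*$, the indicator of the resulting vertex set satisfies the hypothesis of Theorem~\ref{thm:graph}. Conversely, an independent set with one vertex per class contains at least $k$ real points, and between $k_j^-$ and $k_j^+$ of them are in $P_j$. We discard points of optional classes until $k$ remain.

\begin{theorem}
For line-like inputs, FairDiv with lower and upper quotas has a deterministic $\frac12$-approximation that runs in $n^{O(\log n)}$ time and satisfies all bounds exactly.
\end{theorem}

\subsection{Networks with few junctions}
Let $P$ lie on the edges of a network, with shortest-path distances. Suppose that deleting $b$ vertices, the \emph{junctions}, leaves disjoint paths. For a circle, $b=1$.

Guess $\gamma=\gamma^*$. At most one point of $S^*$ is closer than $\gamma/2$ to a given junction. Guess these points, select them, and reduce the quotas accordingly. Delete every point closer than $\gamma/2$ to a junction or to a selected point. The rest of $S^*$ survives.

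A path of length less than $\gamma/2$ between two surviving points avoids all junctions. So the conflict graph is a disjoint union of ordered graphs, and Theorem~\ref{thm:graph} applies to it. We return the best fair set over all guesses.

\begin{theorem}
On a network with $b$ junctions, FairDiv has a deterministic $\frac12$-approximation with exact quotas that runs in $n^{O(b+\log k)}$ time.
\end{theorem}

\section{Related work}

Moumoulidou et al.~\cite{MMM} introduced FairDiv. Addanki et al.~\cite{AMMM} introduced the ball LP, and they solved the problem on the line by a dynamic program that is exponential in $m$. Kurkure et al.~\cite{KSW} solve a variant of the LP implicitly in near-linear time. For exact quotas, Adriaens and Tatti~\cite{AT} improve the dependence on $m$ when the quotas are small. The algorithms of~\cite{MNS,Ans,MTW} remove $m$ from the ratio, at the cost shown in Table~\ref{tab}. Ansari et al.~\cite{Ans} also reach the ratio $\frac12$ for two groups. With unit quotas, the problem is that of finding distant representatives~\cite{FKP}.

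The existence statement in Theorem~\ref{thm:graph} is not new. It belongs to the family of topological Hall theorems begun by Aharoni and Haxell~\cite{AH}. Aharoni, Berger and Ziv~\cite{ABZ} show that a chordal graph has an independent set meeting all classes if, for every $I$, at least $|I|$ vertices are needed to dominate $G[V_I]$. Our weights imply this condition. The contribution here is the algorithm.

Frames are a form of Haxell's alternating trees~\cite{Hax}, which Mestre et al.~\cite{MTW} applied to FairDiv. Bounding such a search by geometric growth is an idea from Pol\'a\v{c}ek and Svensson~\cite{PS}, Annamalai~\cite{Ann}, and Graf and Haxell~\cite{GH}. Those algorithms charge for the neighborhoods of both ends of every tree edge, and they need slack in the hypothesis. Lemma~\ref{lem:double} needs none.

Contracting a flexible window reverses an edge subdivision studied by Csorba~\cite{Cso}. Identity~\eqref{eq:id} is an explicit relation among three spheres in the independence complex of a cycle, whose homotopy type was determined by Kozlov~\cite{Koz}.

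\section{Future work}

The first question is whether Theorem~\ref{thm:main} holds in polynomial time. A polynomial version of \Route{} would find an independent set of size $k$ in any graph formed by a cycle of length $3k$ and $k$ disjoint triangles. To see this, delete one vertex of the cycle, take the triangles as classes, and use the weight $\frac13$ everywhere; the surplus is then at least $\frac23$. Such a set always exists~\cite{FS}, but no polynomial-time algorithm for finding it is known to us; see~\cite{Hav}.

The second question is whether the ratio $\frac12$ is attainable with exact quotas and unbounded $m$ in the plane. Our proof uses the fact that a vertex has at most one blocker on each side, and this has no direct analogue there.

\end{document}
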